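# Pole–Zero Cancellation and Global Controllability for Nonlinear Systems on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang showed that a nonlinear system stays globally controllable when an integrator is placed before its input. This note asks what happens when the integrator is replaced by a linear actuator with zeros. We answer the question for every smooth, globally controllable system with unconstrained inputs on a compact manifold without boundary, and for every controllable, right invertible linear actuator. The cascade is globally controllable if and only if one of its reachable sets has an interior point. This holds if and only if no nontrivial zero mode of the actuator lies in a finite-dimensional space of modes attached to the nonlinear system. As a consequence, a loss of controllability is possible on a given such manifold exactly when the manifold fibres over the circle. Examples show how this cancellation differs from the linear one.

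## 1. Introduction

A series connection of two controllable systems need not be controllable. For linear systems the reason is classical: a zero of the first system can cancel a pole of the second [4, 6]. A nonlinear system has no transfer function, so it is not clear what a zero could cancel. Moreover, its reachable sets can have interior points without filling the state space, so a rank computation alone does not usually decide global controllability.

Consider a general nonlinear system, called the *plant*,
$$\dot x=f(x,u).\tag{1}$$
Liu and Zhang [9] proved that (1) is globally controllable if and only if its extension by the integrator $\dot u=v$ is. An integrator has no zeros, and cancellation does not arise there. Cascades of nonlinear systems were studied in [17], and parallel connections of a class of discrete-time polynomial systems in [11]. We know of no necessary and sufficient condition that covers an arbitrary controllable plant on a compact manifold together with an actuator having zeros.

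Our main tools are the orbit theorem [13] and normal reachability [5, 14]. The closest precedents for deducing controllability from accessibility concern principal bundles with compact structure group [12] and semidirect products of a compact group with a vector space [1]. The group that occurs here is noncompact, and it can expand some directions while contracting others. We also use uniform bounds on steering in compact manifolds, as in [7]. The link between elapsed time and the fundamental group goes back to [2, 15].

This note concerns a plant driven through a linear *actuator*
$$\dot y=Ay+Bv,\qquad u=Cy+Dv,\tag{2}$$
that is, the *cascade*
$$\dot x=f(x,Cy+Dv),\qquad \dot y=Ay+Bv.\tag{3}$$
We determine exactly when (3) is globally controllable, assuming that the plant is smooth and controllable on a compact manifold, the inputs are unconstrained, and the actuator is controllable and right invertible. The plant need not be affine, analytic or bracket generating, and the zeros may lie anywhere in the complex plane.

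Section 2 gives the definitions. Section 3 states the results and illustrates them. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries and Notations

Manifolds are smooth, connected and without boundary. In (1), $x$ lies in a manifold $M$ of dimension $n\ge1$, $u\in\mathbb R^m$, and $f$ is smooth. In (2), $y\in\mathbb R^q$ and $v\in\mathbb R^p$. Covectors are written as rows.

Unless stated otherwise, a *control* is piecewise constant. We regard it as a finite sequence of values with positive durations. We write $x\cdot\gamma$ for the point to which the control $\gamma$ steers $x$, and $\gamma\delta$ for $\gamma$ followed by $\delta$. A system is *controllable* if every state can be steered exactly to every other state.

The system matrix of the actuator is
$$\Pi(s)=\begin{pmatrix}sI-A&-B\\ C&D\end{pmatrix}.$$
The actuator is *right invertible* if $\Pi(s)$ has full row rank for some $s$. Equivalently, its transfer matrix has generic rank $m$. Its *zeros* are then the $s\in\mathbb C$ at which the rank of $\Pi(s)$ drops. We call the actuator *admissible* if it is right invertible and $(A,B)$ is controllable.

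A *zero mode* of the actuator is a smooth function $\ell:\mathbb R\to\mathbb R^{1\times m}$ for which
$$\dot\eta+\eta A=\ell C,\qquad \eta B=\ell D\tag{4}$$
has a smooth solution $\eta$. In that case $\frac{d}{dt}(\eta y)=\ell u$, so the actuator state records the integral $\int\ell u\,dt$. For an admissible actuator with $m=p=1$, the zero modes are the solutions of $\pi(-d/dt)\ell=0$, where $\pi=\det\Pi$ (see Lemma 5).

We now define the corresponding notion for the plant. Let $\tilde M$ be the universal cover of $M$. Fix $x_0\in M$ and a lift $\tilde x_0$, and denote the lift of $f$ again by $f$. A *plant mode* is a real exponential polynomial $\ell:\mathbb R\to\mathbb R^{1\times m}$ such that, over all controls $u$ of all durations $T$, the number
$$\int_0^T\ell(t)u(t)\,dt$$
depends only on the end point $\tilde x_0\cdot u\in\tilde M$. The plant modes form a vector space $\mathcal P$. A number $\lambda\in\mathbb C$ is a *pole* of the plant if a term $t^je^{-\lambda t}$ occurs with nonzero coefficient in some plant mode.

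A *clock* is a closed one-form $\tau$ on $M$ with $\tau(f(x,u))=1$ for all $x,u$. We shall see that a controllable plant has at most one. If it has one, $\theta:\tilde M\to\mathbb R$ denotes the primitive of $\tau$ with $\theta(\tilde x_0)=0$. If it has none, we put $\theta\equiv0$. The clock has *period* $T_0>0$ if its integrals over closed curves form the group $T_0\mathbb Z$. A plant with an equilibrium has no clock.

An *algebraic unit* is a complex root of a monic integer polynomial with constant term $\pm1$. A subset of a normed space is *coarsely dense* if the distance to it is a bounded function.

## 3. Main Results and Examples

**Theorem 1.** *Let $M$ be compact, let the plant (1) be controllable, and let the actuator (2) be admissible. The following are equivalent.*

*(i) The cascade (3) is controllable on $M\times\mathbb R^q$.*

*(ii) The reachable set of at least one state of (3) has an interior point.*

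*(iii) The only zero mode of the actuator that is also a plant mode is $\ell=0$.*

By Krener's theorem [8], the Lie algebra rank condition at a single state implies (ii). It therefore implies global controllability of the cascade. The next theorem describes the plant modes.

**Theorem 2.** *Let $M$ be compact and let the plant (1) be controllable.*

*(a) We have $\dim\mathcal P\le n$. The set of poles is finite and independent of $x_0$. If no zero of an admissible actuator is a pole, then (3) is controllable.*

*(b) Suppose that there is no clock. Then the plant modes are the constants $\ell$ for which some closed one-form $\alpha$ on $M$ satisfies $\alpha(f(x,u))=\ell u$ for all $x,u$. In particular, the only possible pole is $0$.*

*(c) Suppose that there is a clock. Then the plant modes are the exponential polynomials $\ell$ for which some smooth $\phi:\tilde M\to\mathbb R$ satisfies*
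$$d\phi(f(\tilde x,u))=\ell(\theta(\tilde x))\,u\quad\text{for all }\tilde x,u.\tag{5}$$

*(d) If there is a clock of period $T_0$, then $e^{\lambda T_0}$ is an algebraic unit for every pole $\lambda$. Conversely, if $e^{\lambda T_0}$ is an algebraic unit, then $\lambda$ is a pole of some controllable single-input plant on some compact manifold with a clock of period $T_0$.*

Whether cancellation can occur at all is decided by the topology of the state space.

**Corollary 3.** *For a compact manifold $M$, the following are equivalent.*

*(i) The cascade of every admissible actuator with every controllable plant on $M$ is controllable.*

*(ii) $M$ does not fibre smoothly over the circle.*

*If $M$ does fibre, then (i) already fails for a single-input plant and the actuator $\dot y=-y+v$, $u=-y+v$, whose transfer function is $s/(s+1)$.*

**Example 1.** A compact manifold with first Betti number zero, or with nonzero Euler characteristic, does not fibre over the circle. This covers $SO(3)$, all spheres of dimension at least two, and all compact surfaces except the torus and the Klein bottle. On these manifolds no admissible actuator destroys controllability.

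In particular, take $C=0$ and $D=I$. Then any controllable plant on such a manifold and any controllable linear system with the same input can be steered exactly and simultaneously by one control.

**Example 2.** Consider the unicycle underlying Example 2 of [9], now on the torus $\mathbb T^3$:
$$\dot x_1=\sin x_3,\qquad \dot x_2=\cos x_3,\qquad \dot x_3=u.$$
It is controllable. A full left turn followed by a full right turn is a contractible closed trajectory, so there is no clock. Since $dx_3(f)=u$, the plant modes are the constants. Hence an admissible scalar actuator preserves controllability if and only if $0$ is not one of its zeros.

**Example 3.** On $(\mathbb R/2\pi\mathbb Z)^2$, with $x_0=0$, consider the controllable plant
$$\dot x_1=1,\qquad \dot x_2=(\cos x_1+\cos2x_1)\,u.$$
Its clock is $dx_1$. Setting $u=0$ in (5) shows that $\phi$ depends only on $x_2$. It follows that $\mathcal P$ is spanned by $\cos t+\cos2t$, and the poles are $\pm i,\pm2i$.

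An admissible scalar actuator destroys controllability exactly when all four poles are zeros. A notch at either frequency alone is harmless. Thus, unlike in the scalar linear case, the coincidence of a pole and a zero does not force a cancellation.

**Example 4.** Let $J=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $e^{\pm T_0}$ and eigenvectors $e_\pm$. The system
$$\dot\theta=1,\qquad \dot\zeta=(e^{\theta}e_++e^{-\theta}e_-)\,u$$
descends to a controllable plant on the compact quotient of $\mathbb R\times(\mathbb R^2/\mathbb Z^2)$ by $(\theta,\zeta)\mapsto(\theta+T_0,J\zeta)$. Both $e^t$ and $e^{-t}$ are plant modes. So even the stable, minimum-phase actuator $(s+1)/(s+2)$ can destroy controllability on a compact manifold.

## 4. The Proofs of Main Results

We begin with known facts about controllable systems.

**Lemma 4.** *Consider a smooth system of the form (1) on a manifold that need not be compact.*

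*(a) If every state can be steered to every other by a bounded measurable control, then the system is controllable.*

*Assume now that the system is controllable.*

*(b) Any state can be steered to any state by a control at which the end point is a submersive function of the durations.*

*(c) Any state can be steered to any state by a smooth control that vanishes near both ends of its time interval.*

*(d) If the manifold is compact, there is $K$ such that any state can be steered to any state by a control of duration and amplitude at most $K$.*

*Proof.* Part (a) is proved in [5], and part (b) in [14]; see also [7].

For (c), multiply each piece of the control in (b) by a smooth cutoff, rescaled to the duration of that piece. As the cutoffs increase to $1$, the end point, as a function of the durations, converges uniformly near the given durations to the original submersion. By Brouwer degree, it eventually takes the required value.

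For (d), part (b) shows that each point has a neighbourhood that can be reached from $x_0$ with bounded duration and amplitude. Take a finite subcover, repeat for the time-reversed system, and concatenate. ∎

For a controllable plant, (b) shows that every point of $\tilde M$ has a neighbourhood reachable from a single point. Since $\tilde M$ is connected, we obtain:

$(\ast)$ *Any function on $\tilde M$ that is constant along trajectories is constant.*

In particular, a closed one-form on $\tilde M$ is determined by its values on the vectors $f(\tilde x,u)$. This proves uniqueness of the clock.

From now on $M$ is compact and the plant is controllable. The next lemma reduces the actuator to its zero dynamics.

**Lemma 5.** *For an admissible actuator there are a controllable pair $(Z,P)$ on some $\mathbb R^d$, $d\ge0$, and a surjective linear map $L:\mathbb R^q\to\mathbb R^d$ with the following properties.*

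*(a) Along every trajectory of (2), $w=Ly$ satisfies $\dot w=Zw+Pu$.*

*(b) The zeros are the eigenvalues of $Z$. The zero modes are the functions $\ell_\xi(t)=\xi e^{-tZ}P$ with $\xi\in\mathbb R^{1\times d}$.*

*(c) The cascade (3) is controllable if the following system is:*
$$\dot x=f(x,u),\qquad \dot w=Zw+Pu.\tag{6}$$

*Proof.* The pencil $\Pi$ has full generic row rank. Its Kronecker form [3, Ch. XII] therefore gives real invertible matrices $Q,Q'$ with
$$Q\,\Pi(s)\,Q'=\operatorname{diag}\bigl(sI-Z,\ \ sN-I,\ \ (sI-A_0,\,-B_0)\bigr).$$
Here $N$ is nilpotent, $(A_0,B_0)$ is controllable, and blocks may be absent. The zeros are thus the eigenvalues of $Z$.

Write $(y,v)=Q'(w,a_1,a_2,a_3)$ and $Q(0,u)=(Pu,P_1u,P_2u)$. For smooth signals, (2) is equivalent to
$$\dot w=Zw+Pu,\qquad N\dot a_1=a_1+P_1u,\qquad \dot a_2=A_0a_2+B_0a_3+P_2u.\tag{7}$$

Let $(L,P)$ be the first block row of $Q$. Comparing coefficients of $s$ in $(L,P)\Pi(s)(y,v)=(sI-Z)w$ gives
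$$w=Ly,\qquad L(Ay+Bv)=ZLy+P(Cy+Dv).$$
This proves (a). The map $L$ is onto because $w$ is part of a coordinate system. Hence $(Z,P)$ inherits controllability from $(A,B)$.

Write $\Pi(s)=s\Pi_1+\Pi_0$ and $\psi=(\eta,\ell)$. Then (4) reads $\dot\psi\Pi_1=\psi\Pi_0$. With $\psi=(\psi_0,\psi_1,\psi_2)Q$, it becomes
$$\dot\psi_0=-\psi_0Z,\qquad \dot\psi_1N=-\psi_1,\qquad \dot\psi_2=-\psi_2A_0,\qquad \psi_2B_0=0.$$
Nilpotency gives $\psi_1=0$, and controllability gives $\psi_2=0$. So $\psi=\xi e^{-tZ}(L,P)$, which proves (b).

For (c), let $(x',y')$ and $(x'',y'')$ be given. Consider the free motions ($v=0$) of the actuator through $y'$ and $y''$. There is a smooth control $u$ on some $[0,T]$ that steers (6) from $(x',Ly')$ to $(x'',Ly'')$ and agrees near $0$ and $T$ with the respective outputs of these motions. To obtain it, cut off the two outputs smoothly, run (6) forward under the first and backward under the second, and join the resulting states by Lemma 4(c).

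The second equation of (7) has the unique smooth solution $a_1=-\sum_jN^jP_1u^{(j)}$. At both ends it therefore agrees with the $a_1$-component of the free motions. Since $(A_0,B_0)$ is controllable, we can choose a smooth $a_3$ so that $(a_2,a_3)$ also has the end values of the free motions. Then $(y,v)=Q'(w,a_1,a_2,a_3)$ solves (2) with output $u$, and $y(0)=y'$, $y(T)=y''$. Lemma 4(a) completes the proof. ∎

Now let $(Z,P)$ be any controllable pair, and define $\ell_\xi$ as above. The map $\xi\mapsto\ell_\xi$ is injective. Give $G=\mathbb R\times\mathbb R^d$ the group law and the right action on $\mathbb R^d$
$$(t,z)(t',z')=(t+t',\,z+e^{-tZ}z'),\qquad w\cdot(t,z)=e^{tZ}(w+z).$$
For a control $\gamma$ of duration $T$, put
$$g(\gamma)=\Bigl(T,\int_0^Te^{-tZ}P\gamma(t)\,dt\Bigr).$$
Then $g(\gamma\delta)=g(\gamma)g(\delta)$, and $\gamma$ steers $w$ to $w\cdot g(\gamma)$. By controllability of $(Z,P)$, every element $(1,z)$ equals $g(\gamma)$ for some $\gamma$.

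Call $\gamma$ a *loop* if $x_0\cdot\gamma=x_0$. The elements $g(\gamma)$, with $\gamma$ a loop, form a semigroup $S\subset G$.

Left translation identifies a tangent vector $(\dot t,\dot z)$ at $(t,z)$ with the element $(\sigma,\zeta)=(\dot t,e^{tZ}\dot z)$ of the Lie algebra $\mathfrak g$. The adjoint action is
$$\operatorname{Ad}(t,z)(\sigma,\zeta)=(\sigma,\ e^{-tZ}\zeta+\sigma Zz).\tag{8}$$

Consider the vector fields $X_u=(f(x,u),1,Pu)$ on $M\times G$. A control $\gamma$ acts by the diffeomorphism $(x,g)\mapsto(x\cdot\gamma,\,g\,g(\gamma))$, whose differential we denote by $\gamma_*$. By the orbit theorem [13], the orbits of the $X_u$ are the maximal integral manifolds of the smallest distribution that contains these fields and is invariant under their flows.

This distribution is left invariant, so it is given by subspaces $E_x\subset T_xM\oplus\mathfrak g$. We have $\gamma_*E_x=E_{x\cdot\gamma}$. Hence $E$ has constant rank and is a smooth bundle. By Lemma 4(b), $E_x$ projects onto $T_xM$. Thus every orbit projects submersively to $M$.

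Let $\mathfrak h_x\subset\mathfrak g$ be the kernel of $E_x\to T_xM$. It is a subalgebra, since the orbits meet $\{x\}\times G$ in its integral manifolds. It satisfies
$$\mathfrak h_{x\cdot\gamma}=\operatorname{Ad}(g(\gamma))^{-1}\mathfrak h_x.\tag{9}$$
Put $\mathfrak h=\mathfrak h_{x_0}$, let $H$ be the connected Lie subgroup with Lie algebra $\mathfrak h$, and define
$$V=\{\zeta:(0,\zeta)\in\mathfrak h\},\qquad \Xi=\{\xi:\ \xi\zeta=0\text{ for all }(\sigma,\zeta)\in\mathfrak h\}.$$
Orbits allow backward motion. The next lemma shows that forward loops already produce an open piece of a coset of $H$.

**Lemma 6.** *There are $g_0\in S$ and a relatively compact neighbourhood $U$ of the identity in $H$ such that $g_0U\subset S$. The elements of $g_0U$ are realized by loops whose trajectories in $M$ are homotopic with fixed end points.*

*Proof.* Let $W(x,\gamma)\subset E_{x\cdot\gamma}$ be the image of the differential of $(x\cdot\gamma,g(\gamma))$ with respect to the durations of $\gamma$. Then
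$$W(x,\gamma\delta)=\delta_*W(x,\gamma)+W(x\cdot\gamma,\delta).$$
Call $\gamma$ *maximal* if $\dim W(x_0,\gamma)$ is as large as possible. In that case every $\gamma\delta$ is maximal, and
$$W(x_0,\gamma\delta)=\delta_*W(x_0,\gamma)\supset W(x_0\cdot\gamma,\delta).\tag{10}$$
In particular, every $x\in M$ is the end point of a maximal control.

Let $\gamma,\gamma'$ be maximal with the same end point $x$. Choose $\beta$ steering $x$ to $x_0$, and put $\delta=\beta\gamma$. Then $W(x,\delta)\supset W(x_0,\gamma)$. By (10), both $\delta_*W(x_0,\gamma)$ and $\delta_*W(x_0,\gamma')$ contain $W(x_0,\gamma)$. By dimension, both equal it. Hence $W(x_0,\gamma)=W(x_0,\gamma')$, and we may call this space $W_x$.

By (10), $\delta_*W_x=W_{x\cdot\delta}$ for every $\delta$. So the family $W_x$ is invariant under the flows in both time directions. Taking $\delta$ constant in (10) shows that it contains every $X_u$. The minimality of $E$ now gives $W_x=E_x$.

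Take a maximal loop $\gamma_0$, and put $g_0=g(\gamma_0)$. The map from durations to the orbit is a submersion at $\gamma_0$. It thus has a smooth right inverse on a neighbourhood of $(x_0,g_0)$ in the orbit. Restricting this inverse to $\{x_0\}\times g_0U$, with $U$ small and connected, gives a connected family of loops, as required. ∎

**Lemma 7.** *(a) The plant has a clock if and only if $\mathfrak h=\{0\}\times V$. If it has no clock, then $Z\mathbb R^d\subset V$, and hence $\xi Z=0$ for all $\xi\in\Xi$.*

*(b) The function $\ell_\xi$ is a plant mode if and only if $\xi\in\Xi$. In that case (5) has a smooth solution $\phi$ for $\ell=\ell_\xi$.*

*Proof.* (a) If there is a clock, homotopic loops have equal durations. Lemma 6 then shows that $\sigma$ vanishes on $\mathfrak h$.

Conversely, suppose that $\sigma$ vanishes on $\mathfrak h$. By (8) and (9), it vanishes on every $\mathfrak h_x$. So the rule $\tau(X)=\sigma$ for $(X,\sigma,\zeta)\in E_x$ defines a smooth one-form with $\tau(f)=1$. Its pullback to each orbit is $dt$. Since the orbits project submersively, $\tau$ is closed.

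Suppose now that there is no clock, and choose $(1,c)\in\mathfrak h$. By (8) and (9),
$$Zz+e^{-tZ}c-c\in V\qquad\text{for all }(t,z)\in S.$$
Given $b\in\mathbb R^d$, apply a control with $g=(1,b)$ and then return to $x_0$ by Lemma 4(d). This gives $(1+t',\,b+e^{-Z}z')\in S$, where $(t',z')$ is bounded independently of $b$. The linear map $b\mapsto Zb \bmod V$ therefore has bounded image. Hence it is zero.

(b) Let $\xi\in\Xi$. We claim that, whenever $\tilde x$ lies over $x$,
$$\xi e^{-\theta(\tilde x)Z}\zeta=0\qquad\text{for all }(\sigma,\zeta)\in\mathfrak h_x.$$
Without a clock, this follows from $\xi Z=0$, (8) and (9). With a clock, write $\mathfrak h_x=\{0\}\times V_x$. By (9), the subspace $e^{-\theta(\tilde x)Z}V_x$ is constant along trajectories. By $(\ast)$ it equals $V$, which proves the claim.

We can therefore define a smooth one-form on $\tilde M$ by
$$\alpha(X)=\xi e^{-\theta(\tilde x)Z}\zeta\qquad\text{for }(X,\sigma,\zeta)\in E_x.$$
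Its pullback to the orbit of $(\tilde x,\theta(\tilde x),0)$ in $\tilde M\times G$ is $d(\xi z)$. Indeed, $t=\theta$ on that orbit if there is a clock, and $\xi Z=0$ otherwise. So $\alpha$ is closed, and $\alpha=d\phi$ with $\phi(\tilde x_0)=0$. Evaluating on $X_u$ gives (5). Along a trajectory from $\tilde x_0$ we have $\ell_\xi(\theta(\tilde x(t)))=\ell_\xi(t)$ in both cases. Integrating (5) shows that $\ell_\xi$ is a plant mode.

Conversely, let $\ell_\xi$ be a plant mode, and write $g_0=(t_0,z_0)$. By Lemma 6, $\xi z$ is constant on $g_0U$. Differentiating gives $\xi e^{-t_0Z}\in\Xi$. Moreover, $\Xi e^{t_0Z}=\Xi$. With a clock this holds because (9) gives $e^{t_0Z}V=V$, and without one it holds because $\Xi Z=0$. Thus $\xi\in\Xi$. ∎

The last lemma turns steering up to a bounded error into exact steering.

**Lemma 8.** *Let $Z$ be an endomorphism of a finite-dimensional real normed space $V$. Let $\Gamma$ be a semigroup of maps of $V$, each of the form $w\mapsto e^{tZ}w+b$ with $t>0$. Assume that:*

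*(A) some $h\in\Gamma$ is interior, meaning that $h+b\in\Gamma$ for all $b$ in an open ball $\mathcal B$ about $0$;*

*(B) for every $w\in V$, both $\Gamma w$ and $\Gamma^{-1}w$ are coarsely dense.*

*Then $\Gamma w=V$ for every $w\in V$.*

*Proof.* Split $V=V_-\oplus V_+$ according to the eigenvalues of $Z$ with negative and with nonnegative real part. Let $h$ be interior, with linear part $\Lambda$. Composing $k$ perturbations of $h$ gives
$$\Gamma w\supset h^kw+\mathcal B_k,\qquad \mathcal B_k=\mathcal B+\Lambda\mathcal B+\dots+\Lambda^{k-1}\mathcal B.\tag{11}$$

Every bounded subset of $V_+$ lies in $\mathcal B_k$ for large $k$. To see this, consider the increasing open convex subsets $\sum_{j<k}\Lambda^j(\mathcal B\cap V_+)$ of $V_+$. If their union were not $V_+$, some nonzero functional $\xi$ on $V_+$ would be bounded above on it. This would give $\sum_j\|\xi\Lambda^j\|<\infty$, which is impossible because all eigenvalues of $\Lambda|_{V_+}$ have modulus at least $1$. Compactness now gives the assertion.

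**Case 1.** Suppose that $V_-=0$. Given $w,w'$, the set $h^kw+\mathcal B_k$ contains a ball whose radius tends to infinity with $k$. It therefore meets $\Gamma^{-1}w'$ for large $k$, and $w'\in\Gamma w$.

**Case 2.** Suppose that $V_+=0$. The semigroup $\Gamma^{-1}$ satisfies the hypotheses with $-Z$ in place of $Z$, so Case 1 applies to it.

**Case 3.** In general, the hypotheses pass to quotients by $Z$-invariant subspaces. By the first two cases, $\Gamma$ is transitive on $V/V_-$ and on $V/V_+$.

Take an interior $h_0$, and choose $h_1\in\Gamma$ with $h_1h_0(0)\in V_-$. The element $h=h_1h_0$ is interior and maps $V_-$ to itself. It has a fixed point $w_*\in V_-$ that attracts all of $V_-$. Any $w$ can be moved into $V_-$, then close to $w_*$ by a power of $h$, and exactly to $w_*$ by perturbing the last factor. Thus $w_*\in\Gamma w$ for every $w$.

By (11), $\Gamma w_*\supset w_*+V_+$. Given $w'$, choose $h_2\in\Gamma$ with $h_2w_*\in w'+V_+$. Then $h_2^{-1}w'\in w_*+V_+$, so $w'\in\Gamma w_*$. ∎

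*Proof of Theorem 1.* Clearly (i) implies (ii). Take $Z,P,L$ from Lemma 5. By Lemmas 5(b) and 7(b), condition (iii) says that $\Xi=0$.

Suppose that $0\ne\xi\in\Xi$, and take $\phi$ from Lemma 7. By Lemmas 5(a) and 7, the function
$$\phi(\tilde x)-\xi e^{-\theta(\tilde x)Z}Ly$$
is constant along all lifted trajectories of (3). Its derivative in $y$ never vanishes, since $L$ is onto. Each reachable set thus lies in the projection of a hypersurface of $\tilde M\times\mathbb R^q$, and has measure zero. So (ii) implies (iii).

It remains to prove (i) when $\Xi=0$. We do this in three steps.

**Step 1.** We steer $w$ modulo $V$. Since $\Xi=0$, the map $(\sigma,\zeta)\mapsto\zeta$ sends $\mathfrak h$ onto $\mathbb R^d$. Hence either $V=\mathbb R^d$, or there is no clock and $V$ has codimension one. In both cases $Z\mathbb R^d\subset V$, by Lemma 7(a). Therefore
$$\chi:G\to\mathbb R^d/V,\qquad \chi(t,z)=z\bmod V,$$
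is a homomorphism, and $g\in G$ acts on $\mathbb R^d/V$ as translation by $\chi(g)$. Also, $\chi(U)$ is a neighbourhood of $0$.

We claim that $\chi(S)=\mathbb R^d/V$. Only codimension one needs an argument. The semigroup $\chi(S)\subset\mathbb R$ contains an interval by Lemma 6, and so contains arbitrarily long intervals. It also contains elements of both signs: apply a control with $g=(1,b)$, where $b\bmod V$ is large and of the desired sign, and return to $x_0$ by Lemma 4(d). Translating a long enough interval repeatedly by these two elements covers $\mathbb R$. This proves the claim.

Every point of $\mathbb R^d/V$ is thus interior to $\chi(sg_0U)$ for some $s\in S$. So every bounded subset of $\mathbb R^d/V$ is covered by the image of a bounded subset of $S$.

Now join any two points of $M$ by way of $x_0$, using Lemma 4(d). At $x_0$, insert a loop that cancels the total value of $\chi$. We obtain a compact set $\mathcal K\subset\ker\chi$ such that
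$$\text{any point of $M$ can be steered to any point by some $\beta$ with }g(\beta)\in\mathcal K.\tag{12}$$

**Step 2.** We steer $w$ within $V$. Let $\Gamma$ be the semigroup of maps of $V$ induced by $S\cap\ker\chi$. We verify the hypotheses of Lemma 8.

Choose $s\in S$ with $\chi(sg_0)=0$. For small $b\in V$, Lemma 6 gives $sg_0(0,b)\in S\cap\ker\chi$. This element acts by $w\mapsto w\cdot(sg_0)+b$. So (A) holds.

Fix $w\in V$, and let $b\in V$ be arbitrary. Choose $\gamma$ with $g(\gamma)=(1,e^{-Z}b)$, and let $x'$ be the point with $x'\cdot\gamma=x_0$. Choose $\beta$ from $x_0$ to $x'$ as in (12). Then $\beta\gamma$ is a loop with $g(\beta\gamma)\in\ker\chi$, and
$$w\cdot g(\beta\gamma)=b+e^{Z}\bigl(w\cdot g(\beta)\bigr).$$
The last term is bounded independently of $b$. So $\Gamma w$ is coarsely dense.

Next choose $\gamma$ with $g(\gamma)=(1,-b)$, and choose $\beta$ from $x_0\cdot\gamma$ to $x_0$ as in (12). Then $g(\gamma\beta)\in S\cap\ker\chi$, and
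$$w\cdot g(\gamma\beta)^{-1}=b+e^{-Z}\bigl(w\cdot g(\beta)^{-1}\bigr).$$
So $\Gamma^{-1}w$ is coarsely dense as well, and (B) holds. By Lemma 8, $\Gamma$ is transitive on $V$.

**Step 3.** By Step 1, every point of $\mathbb R^d$ can be moved into $V$ by an element of $S$, and can be reached from $V$ by an element of $S$. Together with Step 2, this shows that $S$ is transitive on $\mathbb R^d$.

Since the plant is controllable, every state of (6) can be steered to $\{x_0\}\times\mathbb R^d$ and can be reached from that set. Hence (6) is controllable, and Lemma 5(c) gives (i). ∎

*Proof of Theorem 2.* Every exponential polynomial has the form $\ell_\xi$ for some controllable pair $(Z,P)$, as one sees by taking a minimal realization. Lemma 7 therefore applies to every plant mode. It shows that each mode satisfies (5), and is constant if there is no clock. In the latter case $d\phi$ is invariant under deck transformations, by the uniqueness following from $(\ast)$, so it descends to $M$. The converse statements in (b) and (c) follow by integrating along trajectories. This proves (b) and (c).

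For (a), let $\ell_1,\dots,\ell_k$ be independent modes. Let $\phi_1,\dots,\phi_k$ be the solutions of (5) vanishing at $\tilde x_0$. The integrals $\int_0^1\ell_iu\,dt$ can be prescribed arbitrarily. So the smooth map $(\phi_1,\dots,\phi_k):\tilde M\to\mathbb R^k$ is onto, and Sard's theorem gives $k\le n$. Hence there are finitely many poles.

By (b) and (c), a change of base point only translates the modes in time, so it leaves the poles unchanged. By Lemma 5(b), a nonzero common mode forces some zero to be a pole. The last assertion of (a) therefore follows from Theorem 1.

For (d), let $\hat M$ be the quotient of $\tilde M$ by the deck transformations that preserve $\theta$. It is an infinite cyclic cover of $M$, with a deck generator $\kappa$ satisfying $\theta\circ\kappa=\theta+T_0$. The map $\theta:\hat M\to\mathbb R$ is a proper submersion, so $\hat M\cong F\times\mathbb R$ with $F$ compact. Thus $H^1(\hat M;\mathbb R)$ is finite-dimensional. The map $\kappa^*$ is an automorphism of its integer lattice, so its eigenvalues are algebraic units.

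For $\ell\in\mathcal P$, let $\alpha_\ell=d\phi$ be the closed form given by (5). By uniqueness, it descends to $\hat M$. By (c) and uniqueness again, $\ell(\cdot+T_0)$ is a mode and
$$\kappa^*\alpha_\ell=\alpha_{\ell(\cdot+T_0)}.$$

The linear map $\ell\mapsto[\alpha_\ell]\in H^1(\hat M;\mathbb R)$ is injective. Indeed, a primitive of $\alpha_\ell$ on $\hat M$ would be bounded on the compact level set $\theta=1$. Then $\int_0^1\ell u\,dt$ would be bounded over all controls, which forces $\ell=0$.

Let $\lambda$ be a pole. Extracting the terms $t^je^{-\lambda t}$ defines a nonzero linear map on $\mathcal P\otimes\mathbb C$ that commutes with translation by $T_0$. On its image, this translation has the sole eigenvalue $e^{-\lambda T_0}$. So $e^{-\lambda T_0}$ is an eigenvalue of the translation on $\mathcal P\otimes\mathbb C$, and hence of $\kappa^*$. It and its inverse are algebraic units.

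Conversely, let $e^{\lambda T_0}$ be an algebraic unit. Let $J\in GL_k(\mathbb Z)$ be the companion matrix of the minimal polynomial of $e^{-\lambda T_0}$. Its eigenvalues are simple. List the real ones, and one from each nonreal conjugate pair, as $e^{-\lambda_jT_0}$ with $\lambda_1=\lambda$. Choose eigenvectors $e_j$, real when the eigenvalue is real, and put
$$b(\theta)=\operatorname{Re}\sum_je^{-\lambda_j\theta}e_j.$$
Then $b(\theta+T_0)=Jb(\theta)$. The system
$$\dot\theta=1,\qquad\dot\zeta=b(\theta)u$$
therefore descends to the compact quotient of $\mathbb R\times(\mathbb R^k/\mathbb Z^k)$ by $(\theta,\zeta)\mapsto(\theta+T_0,J\zeta)$. There $d\theta$ is a clock of period $T_0$.

The sets $\{\lambda_j,\bar\lambda_j\}$ are pairwise disjoint. So a real covector that annihilates $b$ on an interval annihilates every $e_j$ and $\bar e_j$, and is zero. Hence $\zeta$ can be moved arbitrarily in any positive time, and the plant is controllable. With base point $(0,0)$, each component of $b$ is a plant mode. Thus $\lambda$ is a pole. ∎

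*Proof of Corollary 3.* Suppose that (i) fails. By Theorem 1, some controllable plant on $M$ has a nonzero mode. Either this plant has a clock, or Theorem 2(b) gives a closed form $\alpha$ with $\alpha(f(x,u))=\ell u$ and $\ell\neq0$. In both cases $M$ carries a nowhere vanishing closed one-form. By Tischler's theorem [16], a compact manifold with such a form fibres over the circle.

Conversely, let $M$ fibre over the circle, and let $\alpha$ be the pullback of the angular form. Choose vector fields $Y_1,\dots,Y_k$ that span every tangent space and satisfy $\alpha(Y_i)=1$. For instance, take one field with $\alpha(Y_1)=1$, together with its sums with finitely many fields spanning $\ker\alpha$.

Lagrange interpolation in $u^2$ gives even polynomials $\rho_i$ with $\sum_i\rho_i=1$ and $\rho_i(\pm j)=\delta_{ij}$ for $1\le i,j\le k$. Define
$$f(x,u)=u\sum_{i=1}^k\rho_i(u)Y_i(x).$$
This plant is controllable, because $f(\cdot,\pm j)=\pm jY_j$. Since $\alpha(f(x,u))=u$, the constant $1$ is a plant mode. The stated actuator is admissible and has $\det\Pi(s)=s$, so $1$ is also a zero mode. By Theorem 1, the cascade is not controllable. ∎

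**Remark 1.** Compactness cannot be dropped from Theorem 1. The plant $\dot x=u+u^2$ on $\mathbb R$ is controllable. With the actuator of Corollary 3 we have $\dot y=u$, and conditions (ii) and (iii) both hold. Yet $x-y$ never decreases, so the cascade is not controllable.

**Remark 2.** In [9], large inputs move the actuator state while the plant state stays almost fixed. That argument is not available for $w$, which moves only through the plant input. Here large inputs are allowed to send the plant anywhere. Compactness repairs the plant state at bounded cost, and Lemma 8 removes the remaining error. The mapping tori used above, and the associated algebraic units, are familiar from the theory of solvable Lie foliations; see [10].

## 5. Conclusion

For a smooth controllable plant with unconstrained inputs on a compact manifold, an admissible linear actuator destroys global controllability exactly when the two share a nonzero mode. Such a cancellation is possible precisely on manifolds that fibre over the circle. For plants without a clock, only a zero at the origin can cause it. For plants with a clock of period $T_0$, the possible poles are exactly the $\lambda$ for which $e^{\lambda T_0}$ is an algebraic unit. Theorem 1 also covers clocks with a dense group of periods, but we have not determined which poles can occur in that case.

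## References

[1] B. Bonnard, V. Jurdjevic, I. Kupka, G. Sallet, Transitivity of families of invariant vector fields on the semidirect products of Lie groups, *Trans. Amer. Math. Soc.* 271 (1982) 525–535.

[2] D. L. Elliott, A consequence of controllability, *J. Differential Equations* 10 (1971) 364–370.

[3] F. R. Gantmacher, *The Theory of Matrices*, Vol. 2, Chelsea, New York, 1959.

[4] E. G. Gilbert, Controllability and observability in multivariable control systems, *J. SIAM Control Ser. A* 1 (1963) 128–151.

[5] K. A. Grasse, H. J. Sussmann, Global controllability by nice controls, in: *Nonlinear Controllability and Optimal Control*, Dekker, New York, 1990, 33–79.

[6] M. L. J. Hautus, Input regularity of cascaded systems, *IEEE Trans. Automat. Control* 20 (1975).

[7] P. Jouan, Finite time and exact time controllability on compact manifolds, arXiv:1004.5224.

[8] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12 (1974) 43–52.

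[9] Y. Liu, W. Zhang, Global controllability for general nonlinear systems, arXiv:2111.02645.

[10] G. Meigniez, Feuilletages de Lie résolubles, *Ann. Fac. Sci. Toulouse Math.* (6) 4 (1995) 801–817.

[11] D. Nešić, Controllability for a class of parallelly connected polynomial systems, *Math. Control Signals Systems* 12 (1999).

[12] L. San Martin, P. E. Crouch, Controllability on principal fibre bundles with compact structure group, *Systems Control Lett.* 5 (1984) 35–40.

[13] H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, *Trans. Amer. Math. Soc.* 180 (1973) 171–188.

[14] H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, *J. Differential Equations* 20 (1976) 292–315.

[15] H. J. Sussmann, V. Jurdjevic, Controllability of nonlinear systems, *J. Differential Equations* 12 (1972) 95–116.

[16] D. Tischler, On fibering certain foliated manifolds over $S^1$, *Topology* 9 (1970) 153–154.

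[17] J. Tsinias, N. Kalouptsidis, Controllable cascade connections of nonlinear systems, *Nonlinear Anal.* 11 (1987).
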